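\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[explicit]{titlesec}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\titleformat{\section}{\Large\centering}{\thesection.}{1em}{\MakeUppercase{#1}}
\titleformat{\subsection}{\large}{\thesubsection}{1em}{#1}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ave}{ave}

\title{\bf The Efficiency of Seemingly Unrelated Regressions with Outliers in Every Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fitting correlated regression equations jointly can reduce the variance by an arbitrarily large factor. We determine how much of this gain survives when each equation contains its own vertical outliers, at any rate below one and with arbitrary dependence between equations. The answer is given by the error covariance matrix with an inflated diagonal, which solves a simple fixed-point equation. In the worst case no estimator improves on generalized least squares for the inflated matrix. Conversely, if the inflation is computed at $t$ times the odds of contamination, the corresponding variance is reached up to a constant in all but essentially a fraction $1/t$ of the equations. This fraction is optimal. The estimator does not know the covariance matrix, its constant depends neither on that matrix nor on the number of equations, and a polynomial sample size suffices. For light contamination of a known normal model the constant tends to one.
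\end{abstract}

\noindent KEYWORDS: Cellwise outliers; Determinantal sampling; Generalized least squares; Minimax variance

\section{Introduction}

\noindent Regression equations for different firms, goods or regions often share unobserved shocks. The seemingly unrelated regression (SUR) model of Zellner (1962) turns this dependence into precision. It consists of $m$ equations
\begin{equation}\label{model}
y_{ij}=x_{ij}^\top\beta_j+e_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m,
\end{equation}
with slopes $\beta_j\in\mathbb R^{p_j}$, $p_j\ge1$, and $p=\sum_jp_j$. Intercepts are absorbed in the errors. In the absence of outliers, the error vector $e_i=(e_{i1},\ldots,e_{im})^\top$ has a positive definite covariance matrix $\Sigma=(\sigma_{jk})$. Suppose for the moment that all regressors are standardized and uncorrelated. Then least squares estimates each slope of equation $j$ with asymptotic variance $\sigma_{jj}$, whereas generalized least squares (GLS) achieves $1/[\Sigma^{-1}]_{jj}$. The ratio of these two variances is unbounded.

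Robust estimators for \eqref{model} were proposed by Koenker and Portnoy (1990) and Bilodeau and Duchesne (2000). Peremans and Van Aelst (2018) introduced MM-estimators, which combine a high breakdown point with high efficiency on clean data. They also proposed a robust diagonality test for $\Sigma$, to decide whether the joint model is needed. Their estimators give a single weight to each row $i$, so they need a majority of rows that are clean in all equations. If each equation has its own fraction $\varepsilon$ of outliers, this can fail as soon as $m\varepsilon\ge1/2$. This is the propagation of cellwise outliers described by Alqallaf et al.\ (2009).

Separate robust fits do not have this problem. For outliers that are independent of the regressors, they attain a squared error of order $p_j\sigma_{jj}/\{n(1-\varepsilon)^2\}$ at the contaminated normal model for every $\varepsilon<1$ (d'Orsi et al., 2021), and corresponding confidence intervals exist (Xie et al., 2025). However, separate fits give up the entire gain. Joint methods for cellwise outliers are available (Saraceno et al., 2021; Raymaekers and Rousseeuw, 2024; Centofanti et al., 2026), but to our knowledge it is not known what efficiency any such method can retain. Liu et al.\ (2021) study the bias of location estimators under cellwise corruption. Robust principal component analysis (Cand\`es et al., 2011) recovers the outliers, but needs low rank, incoherence and a small contamination rate.

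This paper answers the efficiency question for every $\Sigma$, every $m$ and every $\varepsilon<1$. It is the cellwise counterpart of the minimax variance problem of Huber (1964). The GLS variances are replaced by the solution $v(\varepsilon)$ of
\begin{equation}\label{fp}
\frac1{v_j}=\big[\{\Sigma+\varepsilon\diag(v)\}^{-1}\big]_{jj},\qquad j=1,\ldots,m.
\end{equation}
We construct a contamination under which no equation can be estimated with a variance of smaller order than $v_j(\varepsilon)$. We also construct an estimator that, for any contamination and a given $\lambda>\varepsilon$, attains the order $v_j(\lambda)$ in all but essentially a fraction
\begin{equation}\label{theta}
\theta=\frac{\varepsilon/(1-\varepsilon)}{\lambda/(1-\lambda)}
\end{equation}
of the equations. No smaller fraction is possible. The estimator works even if most cells are outlying and neither the outliers nor $\Sigma$ can be identified.

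Section~\ref{s:model} introduces the contamination model and the lower bound. Section~\ref{s:est} defines the estimator, and Section~\ref{s:fin} gives its finite-sample guarantees. Section~\ref{s:eff} treats light contamination. Section~\ref{s:ex} contains examples and Section~\ref{s:con} concludes. All proofs are in the Appendix.

\section{Cellwise Contamination in the SUR Model}\label{s:model}

\subsection{The model}

\noindent Let $x_i\in\mathbb R^p$ collect the regressors of row $i$, and let $X_i$ be the $m\times p$ block diagonal matrix with blocks $x_{ij}^\top$. We drop the index $i$ for a generic row and assume throughout:
\begin{enumerate}
\item[(C1)] The rows $(x_i,e_i)$ are i.i.d., and $e$ is independent of $x$.
\item[(C2)] $\E x=0$, $M=\E xx^\top\succeq I_p$, and $\E(a^\top x)^4\le K^4\|a\|^4$ for all $a\in\mathbb R^p$.
\end{enumerate}
By (C1) the outliers are vertical, so they affect the variance of the slope estimates without destroying consistency. Condition (C2) excludes identical regressors in different equations. Some such condition is needed, since GLS gains nothing when all equations have the same regressors.

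\begin{definition}
The law of $e$ is an \emph{$\varepsilon$-contamination} of the law of $e^\circ$ if the two vectors can be coupled such that $\P(e_j\ne e_j^\circ)\le\varepsilon$ for every $j$. The set of clean cells is $C=\{j:e_j=e_j^\circ\}$.
\end{definition}

We assume that $0<\varepsilon<1$ and that $e^\circ$ has mean $\mu$ and covariance $\Sigma$. The positions and values of the outliers may depend on each other and on $e^\circ$ in any way. For a positive definite matrix $\Omega$ we write $\Omega_C^{-1}$ for the $m\times m$ matrix that equals $(\Omega_{CC})^{-1}$ on $C\times C$ and is zero elsewhere.

\begin{lemma}\label{l:fp}
Equation \eqref{fp} has a unique positive solution $v(\varepsilon)$, which is the limit of fixed-point iteration from $v=0$. It is nondecreasing in $\varepsilon$ and in $\Sigma$, and
\[ 1/[\Sigma^{-1}]_{jj}\le v_j(\varepsilon)\le\sigma_{jj}/(1-\varepsilon). \]
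\end{lemma}

The two bounds correspond to GLS on clean data and to separate least squares on the clean cells. We call $\Sigma_\varepsilon=\Sigma+\varepsilon\diag\{v(\varepsilon)\}$ the \emph{inflated covariance matrix}.

\subsection{A lower bound}

\begin{theorem}\label{t:lower}
The following statements hold for every $n$ and every estimator $\hat\beta$, even one that knows the error law.
\begin{enumerate}
\item[(a)] For every $a\in\mathbb R^p$,
\[ \sup\E(a^\top\hat\beta-a^\top\beta)^2\ge n^{-1}a^\top\E[X^\top\Sigma_\varepsilon^{-1}X]^{-1}a, \]
where the supremum is over $\beta$ and over the $\varepsilon$-contaminations of $\mathcal N_m(0,\Sigma)$.
\item[(b)] One of these contaminations has the following property. For each $u>0$ there is a $\beta$ for which the expected number of equations with $\|\hat\beta_j-\beta_j\|^2\le u^2p_jv_j(\varepsilon)/n$ is at most $3Kum$.
\end{enumerate}
\end{theorem}

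The bound in (a) is the asymptotic GLS variance for the inflated matrix. The proof draws the clean cells from a determinantal distribution and uses an expectation identity known from randomized linear algebra (Mutn\'y et al., 2020). Equation \eqref{fp} says that this distribution contaminates every equation at the same rate. It is a regularized relative of the radial isotropic scaling of Forster (2002).

\section{A Robust Estimator for the SUR Model}\label{s:est}

\subsection{The loss functions}

\noindent A residual vector should receive a small loss if some informative subset of its cells fits well. We therefore take a soft minimum of partial Mahalanobis distances. Such distances also underlie the estimators of Danilov et al.\ (2012) and Raymaekers and Rousseeuw (2024).

\begin{definition}
A nonempty family $\mathcal A$ of subsets of $\{1,\ldots,m\}$ is \emph{admissible} if it has one member, or if it equals $\{A:\sum_{j\in B}[\Psi_A^{-1}]_{jj}\ge z\}$ for some set $B$, positive definite $\Psi$ and real $z$. The class $\mathcal R$ consists of the functions
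\begin{equation}\label{loss}
\rho(u)=\sqrt m\,\Big(\sum_{A\in\mathcal A}d_A(u)^{-k}\Big)^{-1/k},\qquad
d_A(u)^2=m+(u-\nu)^\top\Omega_A^{-1}(u-\nu),
\end{equation}
with $\mathcal A$ admissible, $\nu\in\mathbb R^m$, $\Omega\succeq I_m$, and $k$ even with $2\le k\le m+2$.
\end{definition}

These losses are not convex in general, so outliers could conceivably cancel the curvature supplied by the clean cells. A suitable exponent $k$ prevents this. It makes each $d_A^{-k}$ superharmonic, and superharmonicity, unlike convexity, survives the soft minimum. The same device underlies the multiple shrinkage estimators of George (1986), which build on Stein (1981). Put $\kappa(\eta)=\eta^42^{-32/\eta}/400$ for $0<\eta<1$.

\begin{lemma}\label{l:key}
Let $\Omega\succeq I_m$ and $\Omega\succeq\Sigma$, and let $B$ be a set of equations with $\sum_{j\in B}\E[\Omega_C^{-1}]_{jj}\ge\eta m$. Then there are $j\in B$ and $\rho\in\mathcal R$, with this $\Omega$ and with $\nu=\mu$, such that
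\[ \E\,\partial_j^2\rho(e)\ge2\kappa(\eta)\big[1+\E\{\partial_j\rho(e)\}^2\big]. \]
\end{lemma}

\subsection{The estimator}

\noindent Lemma~\ref{l:key} says that a set of equations which is informative when the clean cells are known contains at least one equation that can be improved when they are not. The inequality can be checked on the residuals, so $\Sigma$ never has to be estimated.

Given slopes $b_1,\ldots,b_m$ and scales $t_1,\ldots,t_m>0$, let $u_i$ be the vector of standardized residuals $(y_{ij}-x_{ij}^\top b_j)/t_j$. The \emph{Newton step} for equation $j$ and loss $\rho$ is
\begin{equation}\label{newton}
b_j^+=b_j+t_j\,\frac{\big[(\ave x_ix_i^\top)^{-1}\ave x_i\,\partial_j\rho(u_i)\big]_j}{\ave\partial_j^2\rho(u_i)},
\end{equation}
where $[\cdot]_j$ selects the $j$th block and $\ave$ is a sample average.

\begin{definition}\label{d:est}
Fix $\eta\in(0,1)$ and put $\kappa=\kappa(\eta/2)$. Split the sample into two halves of $\lfloor n/2\rfloor$ rows. Working on the first half, start from $b_j=0$ and $t_j=n(1+\max_i|y_{ij}|)$, and visit the equations cyclically. If at equation $j$ some $\rho\in\mathcal R$ satisfies
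\begin{equation}\label{accept}
\ave\partial_j^2\rho(u_i)>\kappa\big[1+\ave\{\partial_j\rho(u_i)\}^2\big],
\end{equation}
replace $b_j$ by $b_j^+$ and then halve $t_j$. The estimator $\hat\beta_j$ is obtained by recomputing the last step for equation $j$, with the same $(b,t,\rho)$, on the second half. If there is no last step, then $\hat\beta_j$ is the limit of $b_j$.
\end{definition}

Since \eqref{accept} is strict, we may take the first suitable $\rho$ in an enumeration of the losses with rational $\nu$ and $\Omega$. This makes the estimator measurable. Undefined steps or limits are set to zero.

\section{Finite-Sample Performance}\label{s:fin}

\noindent We first compare the estimator with an oracle that knows $\Sigma$ and the position of every outlier. Suppose that the data of the oracle are blurred by independent noise with covariance $S=\diag(s_1^2,\ldots,s_m^2)$. The average precision that GLS on the clean cells assigns to equation $j$, in units of $s_j^{-2}$, is
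\[ \ell_j(S)=s_j^2\,\E[(\Sigma+S)_C^{-1}]_{jj}\in[0,1]. \]

\begin{theorem}\label{t:oracle}
There are an absolute constant $c_0$ and constants $c_1=c_1(\eta)$ and $c_2=c_2(\eta,K)$ such that the following holds for the estimator of Definition~\ref{d:est} when $n\ge c_2p^{c_0}$. For every positive diagonal $S$, with probability at least $1-\eta$, the set
$\hat B=\{j:\|\hat\beta_j-\beta_j\|^2>c_1p_js_j^2/n\}$ satisfies
\[ \sum_{j\in\hat B}\ell_j(S)\le\eta m. \]
\end{theorem}

Thus the order $s_j^2$ is attained in nearly all equations in which the blurred oracle attains it. This holds for the contamination at hand, not only for the worst one. Choosing $S=\lambda\diag\{v(\lambda)\}$ gives the main result.

\begin{theorem}\label{t:main}
Let $0<\varepsilon<\lambda<1$ and $0<\delta<1$, and let $\theta$ be the odds ratio \eqref{theta}.
\begin{enumerate}
\item[(a)] Take $\eta=\delta\lambda(1-\varepsilon)$ and $n\ge c_2p^{c_0}$. For every $m$, $\Sigma$, $\beta$ and every $\varepsilon$-contamination, with probability at least $1-\delta$,
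\begin{equation}\label{rate}
\|\hat\beta_j-\beta_j\|^2\le c_1\,\frac{p_j\,v_j(\lambda)}n
\end{equation}
holds for all but at most $(\theta+\delta)m$ equations.
\item[(b)] For every $\theta'<\theta$ there is an $m$ with the following property. For any $K$ and any value of $c_1$, there are a matrix $\Sigma$ and an $\varepsilon$-contamination of $\mathcal N_m(0,\Sigma)$ such that, for every $n$, every estimator violates \eqref{rate} in more than $\theta'm$ equations with probability at least $0.99$ at some $\beta$.
\end{enumerate}
\end{theorem}

Theorems~\ref{t:lower} and~\ref{t:main} place the worst-case variance of the bulk of the equations between $v_j(\varepsilon)$ and a constant times $v_j(\lambda)$. Neither that constant nor the required sample size involves the eigenvalues of $\Sigma$. This matters, because the gain from a joint fit is large only when the error correlation matrix is nearly singular.

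\section{Efficiency under Light Contamination}\label{s:eff}

\noindent The constant $c_1$ produced by our proof is exponential in $1/\eta$. For normal errors and small $\varepsilon$ the constant can instead be brought close to one. Like GLS, the loss in this section uses the parameters of the central model. For a set $A$ of deleted cells put $w_A=\varepsilon^{|A|}(1-\varepsilon)^{m-|A|}$ and $Q_A=(\Sigma_\lambda)_{A^c}^{-1}$, and define
\[ \rho_1(u)=-5\log\sum_Aw_A\exp\{-(u-\mu)^\top Q_A(u-\mu)/10\}. \]
The sum is bounded below by its term with all cells deleted, so $\rho_1$ has bounded derivatives of orders one to three. Suppose that $M=I_p$, and take the step \eqref{newton} with loss $\rho_1$ and unit scales on the full sample, starting from root-$n$ consistent separate fits. The Taylor expansion in the proof of Theorem~\ref{t:oracle} and the central limit theorem give asymptotic normality with covariance $V_jI_{p_j}$, where
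\[ V_j=\E\{\partial_j\rho_1(e)\}^2\big/\{\E\,\partial_j^2\rho_1(e)\}^2. \]
We set $V_j=\infty$ if the denominator vanishes. Let $H(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$.

\begin{theorem}\label{t:eff}
Let $\varepsilon\le1/2$ and $0<\lambda<1$. For every $m$, $\Sigma$ and every $\varepsilon$-contamination of $\mathcal N_m(\mu,\Sigma)$,
\[ \frac1m\sum_{j=1}^m\Big(1-\frac{v_j(\lambda)}{V_j}\Big)_+\le20\sqrt{\frac{H(\varepsilon)}\lambda}. \]
\end{theorem}

Hence, if $\varepsilon\log(1/\varepsilon)=o(\lambda)$, almost all equations are estimated with efficiency at least $1-o(1)$ relative to GLS for $\Sigma_\lambda$. The convergence is uniform in $m$ and $\Sigma$, so it covers systems in which no row is entirely clean. The proof adapts the exponential weighting technique of sparse regression (see Rigollet and Tsybakov, 2011).

\section{Examples}\label{s:ex}

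\noindent Let $\Sigma=\Pi+\tau I_m$, where $\Pi$ is an orthogonal projection with all diagonal entries equal to $r\in(0,1)$. This is a model with $rm$ strong factors, and the gain of GLS is of order $1/\tau$. All $v_j(\varepsilon)$ equal the solution $v$ of
\[ \frac{rv}{1+\tau+\varepsilon v}+\frac{(1-r)v}{\tau+\varepsilon v}=1. \]
As $\tau\to0$ we find
\[ v\sim\frac\tau{1-r-\varepsilon}\quad\text{if }\varepsilon<1-r,\qquad\qquad
v\to\frac{\varepsilon+r-1}{\varepsilon(1-\varepsilon)}\quad\text{if }\varepsilon>1-r. \]
Above the threshold $1-r$, Theorem~\ref{t:lower} shows that the worst-case gain is bounded in every equation. Below it, Theorem~\ref{t:main} retains a gain of order $1/\tau$ in a positive fraction of the equations, and in almost all of them if $r$ is small. This threshold is twice the limit for correcting the outliers in a row, since any set of more than $(1-r)m$ cells supports a nonzero vector in the range of $\Pi$.

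A single common shock corresponds to $r=1/m$, and its gain survives almost any contamination. An approximate adding-up restriction corresponds to $r=1-1/m$, and its gain collapses at $\varepsilon=1/m$. Both matrices are nondiagonal and both promise an unbounded gain on clean data. Therefore, rejecting diagonality does not settle whether a joint robust fit is worthwhile.

The ratios $(1-\varepsilon)v_j(\varepsilon)/\sigma_{jj}$ are more informative for that purpose. For the robust correlations $0.81$, $0.56$ and $0.52$ that Peremans and Van Aelst (2018) report for three firms in the Grunfeld data, they equal $(0.32,0.34,0.67)$ without contamination and $(0.41,0.42,0.70)$ at $\varepsilon=0.3$. For these firms the lower bound leaves most of the gain available.

\section{Conclusion}\label{s:con}

\noindent For the efficiency of a SUR fit, the worst cellwise outliers act as independent noise added to each equation, with variances determined by \eqref{fp}. The gain that survives this noise is attainable in most equations at any contamination rate, without knowledge of the covariance matrix.

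Three limitations remain. The results concern vertical outliers and do not cover bad leverage points. The losses involve up to $2^m$ subsets, so the estimator shows what is statistically possible but is not a fast algorithm. Finally, the number of exceptional equations is determined sharply, but their individual variances are not.

\section*{Appendix}

\noindent Two forms of the block inverse formula are used repeatedly. First,
\begin{equation}\label{proj}
\Omega_{A^c}^{-1}=\Omega^{-1/2}(I-\Pi_A)\Omega^{-1/2}\preceq\Omega^{-1},
\end{equation}
where $\Pi_A$ projects orthogonally on the span of the columns of $\Omega^{-1/2}$ indexed by $A$. Second, if $T$ is positive diagonal, $B\subset C$ and $D=C\setminus B$, then
\begin{equation}\label{schur}
\sum_{j\in B}T_{jj}[(\Sigma+T)_C^{-1}]_{jj}=|B|-\tr\{\Gamma(\Gamma+T_{BB})^{-1}\},
\end{equation}
with $\Gamma=\Sigma_{BB}-\Sigma_{BD}(\Sigma_{DD}+T_{DD})^{-1}\Sigma_{DB}\succeq0$. In particular, \eqref{schur} is nondecreasing in $T_{BB}$.

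\begin{proof}[\bf Proof of Lemma~\ref{l:fp}]
We use a standard monotonicity argument (see Yates, 1995). Equation \eqref{fp} reads $v=f(v)$, where
\[ f_j(v)=\min_{a:\,a_j=1}a^\top\{\Sigma+\varepsilon\diag(v)\}a. \]
The map $f$ is continuous and nondecreasing in $v$, $\varepsilon$ and $\Sigma$. Moreover, $1/[\Sigma^{-1}]_{jj}\le f_j(v)\le\sigma_{jj}+\varepsilon v_j$. Hence the iterates from zero increase to a solution with the stated properties. Since $\Sigma$ is positive definite, $f_j(cv)<cf_j(v)$ for $c>1$. If $v$ and $v'$ are solutions with $c=\max_jv_j/v_j'>1$, then $v_j\le f_j(cv')<cv_j'$ for all $j$, which is impossible.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:lower}]
Put $s_j^2=\varepsilon v_j(\varepsilon)$. The expansion
\[ \det(\Sigma+S)=\sum_C\det(\Sigma_{CC})\prod_{j\notin C}s_j^2 \]
defines a random set $C$, with probabilities proportional to the terms. Differentiating its logarithm with respect to $s_j^2$ and to $\Sigma$ gives
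\[ \P(j\notin C)=s_j^2[(\Sigma+S)^{-1}]_{jj}=\varepsilon,\qquad \E\,\Sigma_C^{-1}=(\Sigma+S)^{-1}=\Sigma_\varepsilon^{-1}. \]
Draw $C$ independently of $e^\circ$, and add independent $\mathcal N(0,N^2)$ variables to the cells outside $C$. Given $C$, the error is normal with a precision matrix $P_C$ that tends to $\Sigma_C^{-1}$ as $N\to\infty$.

Give $\beta$ the prior $\mathcal N_p(0,\tau^2I_p)$ and reveal the sets $C_i$. The posterior is normal with precision $\Lambda=\tau^{-2}I_p+\sum_iX_i^\top P_{C_i}X_i$. By Jensen's inequality the Bayes risk for $a^\top\beta$ is at least $a^\top(\E\Lambda)^{-1}a$. Letting $N,\tau\to\infty$ proves (a).

For (b), choose $N$ and then $\tau$ so that the diagonal blocks satisfy $\E\tr\Lambda_{jj}\le2nK^2p_j/v_j(\varepsilon)$. Given the data and the other slopes, $\beta_j$ is normal with precision $\Lambda_{jj}$. Its density is at most $\{\tr\Lambda_{jj}/(2\pi p_j)\}^{p_j/2}$, and a ball of radius $r$ has volume at most $(2\pi\mathrm e\,r^2/p_j)^{p_j/2}$. Since $\min(1,z^{p_j/2})\le z^{1/2}$,
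\begin{equation}\label{ball}
\P(\|\hat\beta_j-\beta_j\|\le r)\le(\mathrm e\,r^2\,\E\tr\Lambda_{jj})^{1/2}/p_j.
\end{equation}
For $r^2=u^2p_jv_j(\varepsilon)/n$ this is at most $3Ku$. Sum over $j$ and choose a $\beta$ at which the expected count does not exceed its prior mean.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:key}]
Assume $\mu=0$. Write $\Delta_B=\sum_{j\in B}\partial_j^2$ and $h(A)=\sum_{j\in B}[\Omega_A^{-1}]_{jj}\in[0,m]$. Since $\Omega_A^{-1}\preceq I$, we have $\|\Omega_A^{-1}u\|\le d_A(u)$ and $\|\nabla d_A\|\le1$. For a loss \eqref{loss} put
\[ W=\sum_{A\in\mathcal A}d_A^{-k},\qquad D=W^{-1/k}\le\min_{A\in\mathcal A}d_A,\qquad\pi_A=(D/d_A)^k. \]
The $\pi_A$ sum to one and $\nabla D=\sum_A\pi_A(D/d_A)\nabla d_A$. Thus $\|\nabla\rho\|^2\le m$, and
\[ \sum_{j\in B}\big[1+\E\{\partial_j\rho(e)\}^2\big]\le2m. \]
It therefore suffices to find $\rho$ with $\E\Delta_B\rho(e)\ge4\kappa(\eta)m$.

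Let $\mathcal A_0=\{A:h(A)\ge\eta m/2\}$. The hypothesis gives $\P(C\in\mathcal A_0)\ge\eta/2$. By \eqref{proj}, $d_C(e)^2\le m+e^{\circ\top}\Omega^{-1}e^\circ$, and the last term has mean at most $m$. By Markov's inequality the event
\[ G=\{C\in\mathcal A_0,\ d_C(e)^2\le5m/\eta\} \]
has probability at least $\eta/4$.

Suppose first that $\eta m\ge32$. Take $\mathcal A=\mathcal A_0$ and an even $k\in[\eta m/8,\eta m/8+2]$. For $A\in\mathcal A$ we have $h(A)-k-2\ge\eta m/4$, so
\[ \Delta_Bd_A^{-k}=-kd_A^{-k-2}\Big\{h(A)-(k+2)\frac{\|[\Omega_A^{-1}u]_B\|^2}{d_A^2}\Big\}\le-\frac{k\eta m}4\,d_A^{-k-2}. \]
The function $w\mapsto w^{-1/k}$ is convex. Hence, at every point $u$,
\[ \Delta_BD\ge-\frac{D^{k+1}}k\Delta_BW\ge\frac{\eta m}{4D}\sum_A\pi_A^{1+2/k}\ge\frac{\eta m}{4D}|\mathcal A|^{-2/k}\ge\frac{\eta m}{4D}\,2^{-16/\eta}. \]
This is positive wherever the outliers lie, and $D(e)\le(5m/\eta)^{1/2}$ on $G$. It follows that $\E\Delta_B\rho(e)\ge m\eta^{5/2}2^{-16/\eta}/36\ge4\kappa(\eta)m$.

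Suppose next that $\eta m<32$. Some $A\in\mathcal A_0$ satisfies $\P(G,\,C=A)\ge\eta2^{-32/\eta}/4$. Take $\mathcal A=\{A\}$, so that $\rho=\sqrt m\,d_A$. By the Cauchy--Schwarz inequality, $\nabla^2d_A\succeq m\,d_A^{-3}\Omega_A^{-1}$. Thus $\Delta_B\rho\ge0$ everywhere, and $\Delta_B\rho(e)\ge(\eta m/2)(\eta/5)^{3/2}$ on $G\cap\{C=A\}$. This gives $\E\Delta_B\rho(e)\ge m\eta^{7/2}2^{-32/\eta}/90\ge4\kappa(\eta)m$.
\end{proof}

The proof of Theorem~\ref{t:oracle} requires a uniform law of large numbers. We write $O^*(z)$ for a quantity of norm at most $cp^{c'}z$, where $c$ depends only on $\eta$ and $K$, and $c'$ is absolute. Note that $m\le p$. The quotient $e/t$ is taken coordinatewise.

\begin{lemma}\label{l:unif}
Let $\mathcal F$ consist of the constant $1$ and the functions $(\partial_j\rho)(e/t)$, $(\partial_j\partial_l\rho)(e/t)$ and $(\partial_j\rho)^2(e/t)$, for all $j$, $l$, $t\in(0,\infty)^m$ and $\rho\in\mathcal R$. The derivatives of orders one to three of all $\rho\in\mathcal R$ are $O^*(1)$. With probability at least $1-\eta/4$, both halves of the sample satisfy $\ave\|x_i\|^3=O^*(1)$ and
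\[ \ave q(x_i)f(e_i)=\E q(x)\,\E f(e)+O^*(n^{-1/2}) \]
for all $f\in\mathcal F$ and all monomials $q$ of degree at most two.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{l:unif}]
For $1\le l\le3$, the derivatives of order $l$ of $d_A^{-k}$ are $O(k^ld_A^{-k-l})$. With $d=\min_Ad_A\ge1$, those of $W$ are $O(k^lWd^{-l})$. Those of $D=W^{-1/k}\le d$ are therefore $O(k^lDd^{-l})=O(k^l)$, which proves the first claim.

We use two bounds of Goldberg and Jerrum (1995). A collection of $s$ polynomials of degree at most $g$ in $N$ variables has at most $(8\mathrm egs)^N$ sign patterns. Further, consider a class of sets with $N$ real parameters, in which membership is a Boolean function of the signs of $s$ polynomials of degree at most $g$. Its VC dimension is at most $2N\log_2(8\mathrm egs)$.

For fixed $B$, an admissible family is determined by the signs of $2^m$ polynomials of degree at most $m+1$ in $(\Psi,z)$. So there are $\exp\{O(m^3)\}$ choices of $(\mathcal A,k,j,l)$. Fix one of them. Then $f=RW^{-1/k}$ or $f=RW^{-2/k}$, where $R$ and $W$ are rational functions of degree $2^{O(m)}$ in $e$ and the $O(m^2)$ parameters $(t,\nu,\Omega)$. Whether $f>z$ is decided by the signs of $z$, of $R$, and of $R^k-z^kW$ or $R^k-z^kW^2$. The subgraphs thus have VC dimension $O(m^3)$.

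A class with subgraph dimension $V$ has uniform $L_2$ entropy $O\{V\log(2/\zeta)\}$ at relative radius $\zeta$. A class with this entropy and envelope $F$ has expected maximal deviation $O\{(V\,\E F^2/n)^{1/2}\}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The entropy bound with $V=O(m^3)$ is preserved by the finite union above and by multiplication with $q$. By (C2), $\E q(x)^2\le K^4$ and $\E\|x\|^3=O^*(1)$. Summing over the $O(p^2)$ monomials and applying Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:oracle}]
Given $e_{ij}$, the response has second moment at least $\|\beta_j\|^2+e_{ij}^2$ and fourth moment at most $8K^4(\|\beta_j\|^2+e_{ij}^2)^2$. The Paley--Zygmund inequality gives $\P(2|y_{ij}|\ge\|\beta_j\|)\ge1/(15K^4)$. So, with probability at least $1-\eta/4$, the initial scales satisfy
\begin{equation}\label{init}
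\|\beta_j\|\le2t_j/n\quad\text{for all }j.
\end{equation}
We work on this event and on that of Lemma~\ref{l:unif}.

\emph{Expansion of a step.} Put $z_l=(\beta_l-b_l)/t_l$ and suppose that, for some $\gamma\in[n^{-1/2},1]$,
\begin{equation}\label{inv}
\|z_l\|\le\gamma\quad\text{for all }l.
\end{equation}
Then $u_i-e_i/t=(x_{il}^\top z_l)_l$ has norm at most $\gamma\|x_i\|$. Fix $j$ and $\rho$, and put
\[ g=\partial_j\rho,\qquad a_l=\E(\partial_lg)(e/t),\qquad\omega=\E g(e/t)^2,\qquad\xi=\ave x_ig(e_i/t). \]
Lemma~\ref{l:unif} gives $\xi=O^*(n^{-1/2})$. Together with Taylor's formula it also gives, on either half,
\begin{gather}
\hat a:=\ave\partial_jg(u_i)=a_j+O^*(\gamma),\qquad\ave g(u_i)^2=\omega+O^*(\gamma),\label{emp}\\
\ave x_ig(u_i)=\xi+M(a_1z_1^\top,\ldots,a_mz_m^\top)^\top+O^*(\gamma^2).\nonumber
\end{gather}
The implied constants do not depend on $\gamma$. Now fix $\gamma=O^*(n^{-1/2})$ such that $\gamma\ge4n^{-1/2}$ and such that $\gamma\ge8\|\xi\|/\kappa$ for all $(j,t,\rho)$. Taking $c_0$ and $c_2$ large makes every $O^*(\gamma)$ term as small as required, and gives $(\ave x_ix_i^\top)^{-1}=M^{-1}+O^*(n^{-1/2})$.

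If \eqref{accept} holds on the first half, then \eqref{emp} yields $\hat a\ge\kappa(1+\omega)/2$ on both halves. Substitution in \eqref{newton} gives $(b_j^+-\beta_j)/t_j=[M^{-1}\xi]_j/\hat a+O^*(\gamma^2)$. The remainder is $O^*(n^{-1})$. Hence, for $c_0$ and $c_2$ large, on either half
\begin{equation}\label{step}
\|b_j^+-\beta_j\|\le t_j(Z+n^{-1/2}),\qquad Z=\frac{2\|[M^{-1}\xi]_j\|}{\kappa(1+\omega)}.
\end{equation}
This bound is at most $\gamma t_j/2$, so \eqref{inv} is preserved when $t_j$ is halved. By \eqref{init}, it holds throughout the iteration.

\emph{The final scales.} Let $B=\{j:\lim t_j>s_j\}$. We claim that $\sum_{j\in B}\ell_j(S)<\eta m/2$. From some time on, the equations in $B$ are no longer updated and $t_l\le s_l$ for $l\notin B$. Let $T=\diag\{\max(t_l^2,s_l^2)\}$ at that time. Then $T$ agrees with $S$ outside $B$ and exceeds it on $B$. Define
\[ \Omega=\diag(t)^{-1}(\Sigma+T)\diag(t)^{-1}. \]
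This matrix dominates both $I_m$ and the covariance of $e^\circ/t$. By \eqref{schur}, applied to $B\cap C$,
\[ \sum_{j\in B}\E[\Omega_C^{-1}]_{jj}=\sum_{j\in B}T_{jj}\,\E[(\Sigma+T)_C^{-1}]_{jj}\ge\sum_{j\in B}\ell_j(S). \]
If the claim were false, Lemma~\ref{l:key}, applied to $e/t$ and $\eta/2$, would give $j\in B$ and $\rho$ with $a_j\ge2\kappa(1+\omega)$. If other scales decrease before the next visit to $j$, we rescale $\nu$ and $\Omega$ accordingly. This keeps $\rho$ in $\mathcal R$ and changes neither $a_j$ nor $\omega$. By \eqref{emp}, condition \eqref{accept} holds at that visit. So $j$ is updated again, a contradiction.

\emph{The final estimates.} Let $j\notin B$. If $j$ is never updated, then $\|\hat\beta_j-\beta_j\|\le2s_j/n$ by \eqref{init}. If it is updated infinitely often, then $\hat\beta_j=\beta_j$ by \eqref{inv}. Otherwise $t_j\le2s_j$ at its last step, and \eqref{step} gives
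\[ \|\hat\beta_j-\beta_j\|\le2s_j(Z_j+n^{-1/2}), \]
where $Z_j$ is the value of $Z$ for that step on the second half. Put $Z_j=0$ if there is no last step.

The last step is selected by the first half only. Conditioning on that half and using $\E x=0$ and $M\succeq I_p$, we obtain
\[ \E Z_j^2\le\frac{p_j}{\kappa^2\lfloor n/2\rfloor}\,\sup_{\omega\ge0}\frac{4\omega}{(1+\omega)^2}\le\frac{3p_j}{\kappa^2n}. \]
The number of $j$ with $Z_j^2>12p_j/(\eta^2\kappa^2n)$ thus has mean at most $\eta^2m/4$. It is at most $\eta m/2$ with probability at least $1-\eta/2$. For $c_1=104/(\eta\kappa)^2$, the set $\hat B$ is contained in the union of $B$ and these equations. Since $\ell_j(S)\le1$, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:main}]
(a) Take $s_j^2=\lambda v_j(\lambda)$. The quantities $\ell_j(S)$ do not depend on the units of the responses, so we compute them in units where $S=I_m$. Then $P=(\Sigma+I_m)^{-1}\preceq I_m$ has all diagonal entries equal to $\lambda$. Put $Q=(\Sigma+I_m)_C^{-1}$. By \eqref{proj}, $\tr Q\ge\lambda m-|C^c|$ and $Q_{jj}\le\lambda$, while $Q_{jj}=0$ outside $C$. For any fixed set $B$ it follows that
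\[ \sum_{j\in B}Q_{jj}\ge\lambda m-|C^c|-\lambda|C\setminus B|=\lambda|B|-|C^c\cap B|-(1-\lambda)|C^c\setminus B|. \]
Taking expectations,
\[ \sum_{j\in B}\ell_j(S)\ge(\lambda-\varepsilon)|B|-\varepsilon(1-\lambda)(m-|B|)=\lambda(1-\varepsilon)(|B|-\theta m). \]
This deterministic inequality holds for all $B$, and in particular for the set $\hat B$ of Theorem~\ref{t:oracle}. Hence $|\hat B|\le(\theta+\delta)m$ with probability at least $1-\eta\ge1-\delta$.

(b) Choose positive rationals $a<1-\lambda$, $\varepsilon_0\le\varepsilon$ and $b$ such that
\[ \theta'<b\le\frac{a\varepsilon_0}{(1-a)(1-\varepsilon_0)}. \]
Call $bm$ equations special and divide the others into groups of size $g$, with $m$ and $g$ chosen so that all counts below are integers. Let $\Sigma=LL^\top+\tau I_m$, where the loading matrix $L$ has $am$ columns. Each group has generic loadings on its own $ag$ factors. The special equations have generic loadings on all factors. The rank of a set of rows of $L$ is then at least $a$ times its size. Indeed, this holds within each group, and each special row increases the rank until it reaches $am$.

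We first show that $v(\lambda)\to0$ as $\tau\downarrow0$. The limit exists by Lemma~\ref{l:fp}. Let $B$ be the set on which it is positive, and apply \eqref{schur} with $C=\{1,\ldots,m\}$ and $T=\lambda\diag\{v(\lambda)\}$. This gives
\[ (1-\lambda)|B|=\tr\{\Gamma(\Gamma+T_{BB})^{-1}\}. \]
Here $\Gamma$ is the error covariance of the best linear predictor of the errors in $B$ from the other errors, observed with added noise of covariance $T$. The noise outside $B$ tends to zero. Using the predictor that is optimal without this noise and at $\tau=0$, we get $\Gamma\preceq\Gamma_0+o(1)I$, where $\Gamma_0$ has rank at most $am-a(m-|B|)=a|B|$. Since $T_{BB}$ is bounded below, $(1-\lambda)|B|\le a|B|$. Hence $B$ is empty.

Now contaminate a uniformly chosen fraction $\varepsilon_0$ of the groups entirely, together with a uniformly chosen fraction $\varepsilon_0$ of the special equations. The clean groups span $a(1-\varepsilon_0)(1-b)m$ dimensions and there are $(1-\varepsilon_0)bm$ clean special rows. By the choice of $b$, these two numbers add up to at most $am$. Each clean special row of $L$ therefore lies outside the span of the other clean rows. Consequently $[\Sigma_C^{-1}]_{jj}\le1/v_0$ for all special $j$, with $v_0>0$ independent of $C$ and $\tau$.

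Take the outlier values and the prior as in the proof of Theorem~\ref{t:lower}. By \eqref{ball}, a special equation satisfies \eqref{rate} with probability at most $3K\{c_1v_j(\lambda)/v_0\}^{1/2}$. For small $\tau$ these probabilities sum to less than $0.01$, which proves (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:eff}]
Choose the origin and units so that $\mu=0$ and $\lambda v_j(\lambda)=1$. Then $P=\Sigma_\lambda^{-1}\preceq I_m$ has diagonal entries $\lambda$. The vector $z=P^{1/2}e^\circ$ is normal with covariance at most $I_m$. Let $O=C^c$ and $h=mH(\varepsilon)$. Since $\varepsilon\le1/2$, we have $\varepsilon m\le h$ and $\E\log(1/w_O)\le h$.

With $\Pi_A$ as in \eqref{proj} for $\Omega=\Sigma_\lambda$, put $r_A=(I-\Pi_A)P^{1/2}e$. Then $Q_Ae=P^{1/2}r_A$ and $\|r_O\|\le\|z\|$. Moreover, $r_A-z$ lies in the range of $\Pi_{A\cup O}$, so
\begin{equation}\label{quad}
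\|r_A\|^2-\|z\|^2\ge\tfrac12\|r_A-z\|^2-2\|\Pi_{A\cup O}z\|^2.
\end{equation}
Given $(e^\circ,e)$, draw $A$ with probabilities $\pi_A\propto w_A\exp(-\|r_A\|^2/10)$. With KL denoting Kullback--Leibler divergence,
\[ \sum_A\pi_A\|r_A\|^2+10\,\mathrm{KL}(\pi\|w)=2\rho_1(e)\le\|z\|^2+10\log(1/w_O). \]
Write $R=\E\,\mathrm{KL}(\pi\|w)<\infty$ and $D=\E\|r_A-z\|^2$. By \eqref{quad},
\[ D/2+10R\le2\,\E\|\Pi_{A\cup O}z\|^2+10h. \]

We now use the entropy inequality $\E_\pi f\le\mathrm{KL}(\pi\|w)+\log\E_w\exp f$. The conditional law of $(O,A)$ given $z$ has divergence at most $h+R$ from $w\otimes w$ on average. For fixed sets, $\E\exp(\|\Pi_{A\cup O}z\|^2/4)\le2^{(|A|+|O|)/2}$. Together with Jensen's inequality this gives
\[ \E\|\Pi_{A\cup O}z\|^2/4\le h+R+2m\log\{1+\varepsilon(\sqrt2-1)\}\le2h+R. \]
Hence $D/2+2R\le26h$, so $D\le52h$ and $R\le13h$. The entropy inequality also gives $\E|A|\le R+m\log\{1+\varepsilon(\mathrm e-1)\}\le15h$.

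Put $U_j=\lambda-\E[Q_A]_{jj}\ge0$ and $D_j=\E[Q_Ae-Pe^\circ]_j^2$. By \eqref{proj}, $\sum_jU_j\le\E|A|\le15h$, and since $P\preceq I_m$, $\sum_jD_j\le D\le52h$. Differentiation gives
\[ \partial_j\rho_1=\sum_A\pi_A[Q_Ae]_j,\qquad\partial_j^2\rho_1=\sum_A\pi_A[Q_A]_{jj}-\tfrac15\mathrm{Var}_\pi[Q_Ae]_j. \]
As $\E[Pe^\circ]_j^2\le\lambda$, we get $\E(\partial_j\rho_1)^2\le(\sqrt\lambda+\sqrt{D_j})^2$ and $\E\,\partial_j^2\rho_1\ge\lambda-U_j-D_j/5$. Therefore
\[ 1/V_j\ge2\,\E\,\partial_j^2\rho_1-\E(\partial_j\rho_1)^2\ge\lambda-2U_j-\tfrac75D_j-2\sqrt{\lambda D_j}. \]
Recall that $v_j(\lambda)=1/\lambda$, and put $\zeta^2=H(\varepsilon)/\lambda$. By the Cauchy--Schwarz inequality, the average in the theorem is at most $103\zeta^2+2\sqrt{52}\,\zeta$. This is at most $20\zeta$ when $\zeta\le1/20$, and otherwise the claim is trivial.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
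\indent Alqallaf, F., Van Aelst, S., Yohai, V.~J., and Zamar, R.~H. (2009). Propagation of outliers in multivariate data. \emph{Annals of Statistics}, 37:311--331.

Bilodeau, M. and Duchesne, P. (2000). Robust estimation of the SUR model. \emph{Canadian Journal of Statistics}, 28:277--288.

Cand\`es, E.~J., Li, X., Ma, Y., and Wright, J. (2011). Robust principal component analysis? \emph{Journal of the ACM}, 58(3):11.

Centofanti, F., Hubert, M., and Rousseeuw, P.~J. (2026). Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.

Danilov, M., Yohai, V.~J., and Zamar, R.~H. (2012). Robust estimation of multivariate location and scatter in the presence of missing data. \emph{Journal of the American Statistical Association}, 107:1178--1186.

d'Orsi, T., Novikov, G., and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. \emph{International Conference on Machine Learning}. arXiv:2009.14774.

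Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65:612--625.

George, E.~I. (1986). Minimax multiple shrinkage estimation. \emph{Annals of Statistics}, 14:188--205.

Goldberg, P.~W. and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148.

Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35:73--101.

Koenker, R. and Portnoy, S. (1990). M estimation of multivariate regressions. \emph{Journal of the American Statistical Association}, 85:1060--1068.

Liu, Z., Park, J., Rekatsinas, T., and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. \emph{International Conference on Machine Learning}. arXiv:2002.04137.

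Mutn\'y, M., Derezi\'nski, M., and Krause, A. (2020). Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{International Conference on Artificial Intelligence and Statistics}.

Peremans, K. and Van Aelst, S. (2018). Robust inference for seemingly unrelated regression models. \emph{Journal of Multivariate Analysis}, 167:212--224.

Raymaekers, J. and Rousseeuw, P.~J. (2024). The cellwise minimum covariance determinant estimator. \emph{Journal of the American Statistical Association}, 119:2610--2621.

Rigollet, P. and Tsybakov, A.~B. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Annals of Statistics}, 39:731--771.

Saraceno, G., Alqallaf, F., and Agostinelli, C. (2021). A robust seemingly unrelated regressions for row-wise and cell-wise contamination. arXiv:2107.00975.

Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9:1135--1151.

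van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Xie, D., Gao, C., and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.

Yates, R.~D. (1995). A framework for uplink power control in cellular radio systems. \emph{IEEE Journal on Selected Areas in Communications}, 13:1341--1347.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. \emph{Journal of the American Statistical Association}, 57:348--368.
\par}

\end{document}
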